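# Quantum Codes for Which Measurement Is as Destructive as Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yoshida found that many quantum codes tolerate random single-qubit measurements with known outcomes far better than erasures, and proved that the two thresholds obey $p_m^{th}\ge p_e^{th}$. We ask how far this inequality can be improved. For general codes it cannot be improved at all. For every $p_0\in(0,\frac12]$ we construct approximate qubit codes of vanishing rate with erasure threshold $p_0$, for which every single-qubit measurement strategy, even an adaptive one, also has threshold $p_0$. Up to an arbitrarily small gap, the same holds for a family of non-stabilizer LDPC codes of constant rate and linear distance and, when the bases are i.i.d., for a 2D topological code. In contrast, under uniformly random Pauli measurements the optimal inequality is $p_m^{th}\ge\frac32p_e^{th}$ for stabilizer codes, and $p_m^{th}\ge2p_e^{th}$ for codes that are nondegenerate against random erasures. We also construct a 2D topological stabilizer code with $p_m^{th}<1$ for all Pauli measurement frequencies, which answers a question of Lee and Yoshida.

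## I. Introduction

A qubit that leaves a quantum memory may be lost, or it may be measured by someone who reports the result. The second fate cannot be worse than the first, and simple examples suggest that it is much better. Losing one qubit of $|000\rangle+|111\rangle$ leaves the other two unentangled. Measuring it in any basis other than $Z$ leaves them entangled.

Lee and Yoshida [1] made this comparison quantitative for quantum error-correcting codes. Each physical qubit is erased, or measured in a random basis, with probability $p$, and the encoded information survives up to a threshold $p_e^{th}$ or $p_m^{th}$. No-cloning forces $p_e^{th}\le\frac12$, yet they found $p_m^{th}=1$ in many examples. Phase diagrams of particular codes have also been studied in [2–4]. The only general relation between the two thresholds that we know of is the one in [1],
$$p_e^{th}\le p_m^{th}.\tag{1}$$
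Equality occurs for specially aligned bases, as when the toric code is measured only in $Z$, and when both thresholds vanish, as in the Bacon–Shor code.

There are good reasons to expect a strict gap for well-chosen bases. A helper who measures the lost part of a system can restore entanglement [5]. Given many copies of the state, so can helpers who each act on one site [6], and there are single-copy results for sufficiently entangled 2D states [7]. Moreover, a classical channel that strictly contracts information is dominated by an erasure channel over any number of uses [8]. Some obstructions are also known. Quantum versions of the last comparison must account for side information [9, 10], and certain dephasing channels cannot be perfectly undone by measuring their environment [11]. These results do not decide whether the gap in (1) can close.

Our main result is that it can close for all measurement strategies at once. For every $p_0\in(0,\frac12]$ we construct codes that protect $k\to\infty$ logical qubits, with vanishing error, against erasures at every rate below $p_0$. At any fixed rate above $p_0$, every single-qubit measurement strategy leaves only $O(\log k)$ ebits of the encoded entanglement. The helper may know the code and the set of affected qubits, and may choose each basis after seeing earlier outcomes. These codes have vanishing rate, but concatenation gives asymptotically good codes with an arbitrarily small gap. For i.i.d. bases it also gives a 2D topological code.

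A gap is guaranteed once the code has more structure. Under uniformly random Pauli measurements we determine the optimal constant for three classes of codes.

| Class of codes | Optimal bound |
|---|---|
| Nondegenerate against random erasures | $p_m^{th}\ge2\,p_e^{th}$ |
| Stabilizer | $p_m^{th}\ge\frac32\,p_e^{th}$ |
| Arbitrary | $p_m^{th}\ge p_e^{th}$ |

Section II sets up the problem and proves the first two rows. Section III contains the main construction. Section IV treats topological and LDPC codes, and Section V lists remaining questions.

## II. General bounds on the measurement threshold

In this section we define the thresholds and improve (1) for two classes of codes. Both proofs replace measurement by erasure one qubit at a time, as in the classical comparison of [8].

### A. Thresholds and recovery fidelity

**Choi state:** A code is an isometry $\Xi$ from $\mathbb C^K$, where $K=2^k$, into $n$ qubits. We apply it to half of a maximally entangled state whose other half is the reference $R$. Each physical qubit belongs to the affected set $A$ independently with probability $p$, and the remaining qubits form $B$. The decoder holds $B$ and knows the set $A$. The *fidelity* $F$ is the largest average squared overlap with the original entangled state that it can achieve.

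**Measurements:** Under erasure the decoder receives nothing more. Under measurement it also receives the outcome of a POVM $\{w_u|u\rangle\langle u|\}$ on $A$, where each $|u\rangle$ is a unit vector. Sums over $u$ may be integrals. We consider two kinds of POVM.

- In an *i.i.d. measurement*, each qubit of $A$ is measured in a known basis drawn independently from a distribution $\mu$. Examples are Haar random bases and the Pauli bases with frequencies $(\alpha_X,\alpha_Y,\alpha_Z)$.
- In a *separable measurement*, the POVM may depend on $A$ and is arbitrary, except that each $|u\rangle$ is a product over qubits. Every adaptive protocol of single-qubit operations on $A$ with a classical output is a coarse-graining of such a POVM.

For a sequence of codes, a threshold is the supremum of $p'\le1$ such that $F\to1$ for all $p<p'$. We write $p_e^{th}$ for erasure, $p_m^{th}$ for a given $\mu$, and $p_{sep}^{th}$ for the best separable measurement. Thus
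$$p_e^{th}\le p_m^{th}\le p_{sep}^{th}.$$

Let $U=(A,u)$ denote the record, and put $E_u=\Xi^\dagger(|u\rangle\langle u|\otimes I_B)\Xi$. Entropies are in bits.

**Lemma 1.** *The fidelity after measurement satisfies*
$$F=\frac1{K^2}\,\mathbb E_A\sum_uw_u\big(\mathrm{Tr}\sqrt{E_u}\big)^2\ \ge\ 2^{-I(R:U)}.\tag{2}$$
*If a uniformly random logical basis state can be guessed from $U$ with error probability $\eta$, then $\sqrt F\le K^{-1/2}+\sqrt\eta$.*

*Proof.* Given $U$, the unnormalized state of $BR$ is pure, with marginal $w_uE_u^T/K$ on $R$. Uhlmann's theorem gives the equality. If $\rho$ is the normalized marginal, the conditional fidelity is $(\mathrm{Tr}\sqrt\rho)^2/K\ge2^{S(\rho)-k}$, and Jensen's inequality completes (2). Finally, if $\hat a$ is the guess, then
$$\mathrm{Tr}\sqrt{E_u}\le\sum_a\sqrt{(E_u)_{aa}}\le\sqrt{(E_u)_{\hat a\hat a}}+\Big(K\sum_{a\ne\hat a}(E_u)_{aa}\Big)^{1/2}.$$
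The triangle inequality in $L^2$ gives $K\sqrt F\le\sqrt K+K\sqrt\eta$. ∎

### B. Nondegenerate codes

Define $\Delta_e(p)=\mathbb E_A\,[\,k+|A|-S(RA)\,]$, the average relative entropy between the state of $RA$ and the maximally mixed state. We call a sequence of codes *nondegenerate against random erasures* if $\Delta_e(p)\to0$ for every $p<p_e^{th}$. No stabilizer structure is assumed.

**Theorem 1.** *Such a sequence satisfies $p_m^{th}\ge2p_e^{th}$ for Haar random bases, and for Pauli frequencies with $\alpha_X,\alpha_Y,\alpha_Z\le\frac12$. Equality is attained at every code rate $\nu\in(0,1)$.*

In particular, an erasure threshold of $\frac12$ forces a measurement threshold of $1$ for these codes.

*Proof.* Each of these distributions can be sampled by drawing a pair of mutually unbiased bases and then picking one of the two uniformly. In the Pauli case, draw the pair that omits $P$ with probability $1-2\alpha_P$.

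Consider an observer who holds, for each site, either nothing, or an outcome bit in a known basis, or the qubit itself. Let $\Delta$ be $k$ plus the number of bits and qubits held, minus their joint entropy with $R$. Fix what is held at all sites except $i$, and let $C$ denote those systems together with $R$. Adding qubit $i$ increases $\Delta$ by $1-S(i|C)$. Adding an outcome bit $O$ increases it by $1-S(O|C)$.

For outcomes $O,O'$ in mutually unbiased qubit bases, the uncertainty relation with quantum memory [12] states that
$$S(O|C)+S(O'|C)\ge1+S(i|C).$$
So measuring with probability $p$ increases $\Delta$, on average, by no more than handing over the qubit with probability $p/2$. Making this replacement at each site in turn gives
$$I(R:U)\le\mathbb E\,\Delta\le\Delta_e(p/2).$$
Lemma 1 now proves the bound.

For equality, take a uniformly random stabilizer code with $k=\lfloor\nu n\rfloor$. Here $k+|A|-S(RA)$ is the dimension of the part of the normalizer supported on $A$. A given nonidentity Pauli operator lies in the normalizer with probability at most $2^{k-n}$. The average of $\Delta_e(p)$ over codes is therefore at most $\mathbb E_A\min\{2n,4^{|A|}2^{k-n}\}$, which tends to zero at $p=\frac{1-\nu}2-n^{-1/4}$.

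Choose codes that do at least as well as the average. Since $\Delta_e$ is increasing and the erasure channel has capacity $1-2p$ [13], they are nondegenerate with $p_e^{th}=\frac{1-\nu}2$. As $E_u$ has rank at most $2^{|B|}$, Eq. (2) gives $F\le\mathbb E_A\min\{1,2^{|B|-k}\}$. Hence $p_m^{th}\le1-\nu$. ∎

### C. Stabilizer codes

For Pauli frequencies $(\alpha_X,\alpha_Y,\alpha_Z)$, put $\kappa=1-\min_P\alpha_P\in[\frac23,1]$.

**Theorem 2.** *Every sequence of stabilizer codes satisfies $p_m^{th}\ge p_e^{th}/\kappa$ under random Pauli measurements. For every $p_0\in(0,\frac12]$ there is a sequence with $k=1$ and $p_e^{th}=p_0$ that attains equality for all frequencies simultaneously.*

Uniform frequencies give the factor $\frac32$.

*Proof of the bound.* View the stabilizer group and its normalizer as subspaces $\mathcal S\subseteq\mathcal L\subseteq(\mathbb F_2^2)^n$. Set $W_i=0$, $\langle P\rangle$ or $\mathbb F_2^2$ according as qubit $i$ is untouched, measured in the basis $P$, or erased. With $W=\bigoplus_iW_i$, let
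$$J=\dim(W\cap\mathcal L)-\dim(W\cap\mathcal S)$$
count the independent logical operators that are exposed. In both models, recovery is perfect if $J=0$ [1], and the fidelity is at most $\frac12$ if $J>0$. So $F\to1$ if and only if $\Pr[J>0]\to0$.

Fix $W'=\bigoplus_{j\ne i}W_j$. Let $\mathcal S_i\subseteq\mathcal L_i\subseteq\mathbb F_2^2$ be the projections onto site $i$ of $\mathcal S\cap(\mathbb F_2^2\oplus W')$ and $\mathcal L\cap(\mathbb F_2^2\oplus W')$. By rank–nullity,
$$J=J|_{W_i=0}+\dim(W_i\cap\mathcal L_i)-\dim(W_i\cap\mathcal S_i).$$
Let a subspace $C$ move up a chain $0\subset\langle P\rangle\subset\mathbb F_2^2$. Under measurement at rate $p$, the two steps increase $\mathbb E\dim(W_i\cap C)$ by $p\alpha_P$ and $p(1-\alpha_P)$, both at most $\kappa p$. Under erasure at rate $\kappa p$, each step increases it by exactly $\kappa p$. Replacing one site at a time shows that measurement at rate $p$ has
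$$\mathbb EJ\le h(\kappa p),\tag{3}$$
where $h(x)$ is the mean of $J$ under erasure at rate $x$.

It remains to show that $h(x)\to0$ for $x<p_e^{th}$, even when $k$ is unbounded. Choose $x<x_1<p_e^{th}$, and let $\eta\to0$ be $\Pr[J>0]$ at erasure rate $x_1$. Erasing qubit $i$ increases $J$ by some $d_i\in\{0,1,2\}$, and $h'=\sum_i\mathbb Ed_i$. At all rates up to $x_1$, the Cauchy–Schwarz and Efron–Stein inequalities give
$$\Big(\frac1\eta-1\Big)h^2\le\mathrm{Var}\,J\le\frac14\sum_i\mathbb Ed_i^2\le\frac{h'}2.$$
If $h(x)>0$, integrating $h'/h^2$ from $x$ to $x_1$ yields
$$h(x)\le\frac{\eta}{2(1-\eta)(x_1-x)}\to0.$$
Together with (3), this proves the bound. ∎

*Proof of equality.* We use a generalized Shor code, familiar from loss-tolerant encoding [14]. For even $m\to\infty$ and $N=3\lceil p_0^{-m}\rceil$, encode
$$|a\rangle\mapsto\Big(\frac{|0\rangle^{\otimes m}+(-1)^a|1\rangle^{\otimes m}}{\sqrt2}\Big)^{\otimes N}.\tag{4}$$
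The logical $\bar Z$ is $X^{\otimes m}$ on any one block, and $\bar X$ is a product of one $Z$ from each block. Then apply to every qubit of block $j$ the $j$th power of a Clifford gate that cycles $X,Y,Z$.

An erasure is correctable if no block is entirely erased and some block is intact. This fails with probability at most $Np^m+\exp(-N(1-p)^m)$, which tends to zero for $p<p_0\le\frac12$.

For measurement, consider the $N/3$ blocks in which $Z$ has been mapped to a least frequent Pauli, and name the Paulis in their original frame. Such a block reveals $\bar Z$ if all its qubits are measured in $X$ or $Y$, with an even number in $Y$. This has probability
$$\tfrac12p^m\big[(\alpha_X+\alpha_Y)^m+(\alpha_X-\alpha_Y)^m\big]\ge\tfrac12(\kappa p)^m.$$
So $\bar Z$ is measured except with probability at most
$$\exp\big[-\tfrac12(\kappa p/p_0)^m\big].\tag{5}$$
Hence $p_0\le p_e^{th}\le\kappa p_m^{th}\le p_0$. ∎

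## III. Codes with equal measurement and erasure thresholds

In this section we show that general codes need not have any gap.

**Theorem 3.** *Fix $p_0\in(0,\frac12]$. For $m\ge3$ and $1\le k\le m$ there are qubit codes $\mathcal C_{m,k}$ with $k$ logical qubits that have the following properties as $m\to\infty$.*

*i) For $p<p_0$, erasure followed by a suitable decoder acts on the logical qubits as $(1-\eta)\,\mathrm{id}+\eta\Lambda$, where $\Lambda$ is a channel and $\eta\to0$.*

*ii) For $p>p_0$, the record of every i.i.d. measurement identifies the logical basis state with error probability tending to zero, uniformly in $\mu$ and in the state.*

*iii) For $p_0<p<1$ and all large $m$, every separable measurement has $F\le600\,m^2\,2^{-k}$.*

*Consequently, the codes $\mathcal C_{m,1}$ have $p_e^{th}=p_m^{th}=p_0$ for every $\mu$, and the codes $\mathcal C_{m,m}$ have $p_e^{th}=p_{sep}^{th}=p_0$.*

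For $k=m$, statement iii) and Lemma 1 bound the average surviving entanglement, $k-I(R:U)$, by $\log_2(600k^2)$.

### A. Construction

**Unbalanced cat states:** The idea is as follows. A block in (4) reveals its sign only to someone who holds all $m$ qubits. Random measurements pay a further exponential penalty, because they tend to find out which branch the block is in.

Now consider $|0\rangle^{\otimes m}+\epsilon z|1\rangle^{\otimes m}$, with $z$ a phase and $\epsilon$ tiny. In a generic product basis the first branch dominates every outcome and acts like the local oscillator in homodyne detection. The outcome then carries information of order $\epsilon^2$ about $z$, the same order as the qubits themselves. This reflects the fact that generic rank-one measurements extract a fixed total share of the Fisher information of a pure state [15].

A helper could still remove the first branch by measuring one qubit along the axis of the cat. To prevent this, we draw the axis from $m+1$ nearby possibilities, which are too many to remove with $m$ qubits. The choice is stored in a *host* code that single-qubit measurements cannot read.

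**Host code:** We use a Haar random code. Its resistance to all product measurements is proved in Appendix A by a net argument of the kind used in [16].

**Lemma 2.** *Given integers $D\ge1$ and $m\ge3$, for all large $n_0$ there is an isometry $V$ from $\mathbb C^D$ into $n_0$ qubits such that the following hold for every subset $A_0$ of these qubits.*

*a) If $|A_0|\le(\frac12-\frac1m)n_0$, then the linear map defined on basis states by $M|x,y\rangle=2^{|A_0|/2}\langle y|_{A_0}V|x\rangle$ satisfies $(1-\frac1m)I\le M^\dagger M\le2I$.*

*b) If $|A_0|\le(1-\frac1m)n_0$, then $V^\dagger(|u\rangle\langle u|\otimes I)V\le2^{1-|A_0|}I$ for every product unit vector $u$ on $A_0$.*

**Encoding:** Put $q=m+1$ and $\theta=1/(2m^2)$. For $r=0,\dots,m$, define
$$|0_r\rangle=\cos r\theta\,|0\rangle+\sin r\theta\,|1\rangle,\qquad|1_r\rangle=-\sin r\theta\,|0\rangle+\cos r\theta\,|1\rangle.$$
Choose a multiple $N$ of $4^{qK}$ so large that
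$$\epsilon\equiv(Np_0^m)^{-1/2}\le\sin^m(\theta/2).\tag{6}$$
For $z\in\mathcal Z=\{\pm1,\pm i\}$, let
$$|\phi(r,z)\rangle=\sqrt{1-\epsilon^2}\,|0_r\rangle^{\otimes m}+\epsilon z\,|1_r\rangle^{\otimes m}.$$

There are $N$ blocks of $m$ qubits. Block $j$ has a table that assigns a vector $s^j(a)\in\mathcal Z^q$ to each logical label $a\in\{1,\dots,K\}$. Each of the $4^{qK}$ possible tables is used equally often. Take $V$ from Lemma 2 with $D=Kq^N$ and $n_0\ge m^2$. The code $\mathcal C_{m,k}$ is
$$\Xi|a\rangle=q^{-N/2}\sum_{r_1,\dots,r_N}V|a,r_1,\dots,r_N\rangle\otimes\bigotimes_{j=1}^N\big|\phi\big(r_j,s^j_{r_j}(a)\big)\big\rangle.\tag{7}$$
This is an isometry because $V$ is. We write $A_0$ and $A_j$ for the affected qubits in the host and in block $j$.

### B. Erasure

*Proof of Theorem 3 i).* Suppose that $|A_0|\le(\frac12-\frac1m)n_0$. By Lemma 2 a), the operator $L=\sqrt{1-1/m}\,(M^\dagger M)^{-1}M^\dagger$ is a contraction. It can therefore be a Kraus operator of an instrument on the surviving host qubits. It satisfies
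$$LV|x\rangle=\sqrt{1-1/m}\;|x\rangle\otimes2^{-|A_0|/2}\sum_y|y\rangle|y\rangle_{A_0},$$
so it returns the register $|a,r_1,\dots,r_N\rangle$ coherently.

The decoder next measures $r_1,\dots,r_N$. In each block that has a surviving qubit, it applies $|0_r\rangle\langle0_r|+\bar z\,|1_r\rangle\langle1_r|$ to one such qubit, controlled on $a$, with $r=r_j$ and $z=s^j_r(a)$. That block becomes $|\phi(r_j,1)\rangle$, independently of $a$. The decoder then discards everything except $a$.

Suppose that $l$ blocks are entirely erased. Tracing them out in bases containing $|0_{r_j}\rangle^{\otimes m}$ exhibits logical Kraus operators proportional to the identity, of total weight $(1-\frac1m)(1-\epsilon^2)^l$. Since $\epsilon^2\,\mathbb El=\epsilon^2Np^m=(p/p_0)^m$, we may take
$$\eta\le\frac1m+\Big(\frac p{p_0}\Big)^m+\Pr\Big[|A_0|>\Big(\frac12-\frac1m\Big)n_0\Big].$$
This tends to zero for $p<p_0\le\frac12$. ∎

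### C. Random measurements

**A single block:** For the logical input $|a\rangle$, tracing out the host leaves the blocks in the product state $\bigotimes_j\rho_{s^j(a)}$, where
$$\rho_s=\frac1q\sum_{r=0}^m|\phi(r,s_r)\rangle\langle\phi(r,s_r)|.$$
The next lemma says that every separable measurement of a whole block is sensitive to $s$. The loss relative to $\epsilon^2$ is only polynomial in $m$, which is too small to move a threshold. Put
$$\gamma=\frac{\epsilon^2}{64q^2},\qquad\Gamma=N\gamma p^m=\frac{(p/p_0)^m}{64q^2},$$
and write $b\cdot s=\mathrm{Re}\sum_rb_rs_r$.

**Lemma 3.** *There is a Hermitian operator $H$ on $m$ qubits, with $\mathrm{Tr}H\ge8\gamma$, that has the following property. For every product unit vector $u$ there are $c\in\mathbb R$, $b\in\mathbb C^q$ and $\beta>0$ such that*
$$\langle u|\rho_s|u\rangle=c+b\cdot s\le\beta\quad\text{for all }s\in\mathcal Z^q,\qquad\frac{\|b\|^2}\beta\ge\langle u|H|u\rangle.$$

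*Proof.* Let $f_r$ and $g_r$ be the inner products of $u$ with $|0_r\rangle^{\otimes m}$ and $|1_r\rangle^{\otimes m}$. Expanding the square gives the affine form, with
$$b_r=\frac2q\,\epsilon\sqrt{1-\epsilon^2}\;\bar f_rg_r.$$

For a single-qubit factor $v$ of $u$ and for $r\ne r'$,
$$|\langle v|0_r\rangle|^2+|\langle v|0_{r'}\rangle|^2\ge1-|\langle0_r|0_{r'}\rangle|\ge2\sin^2(\theta/2).$$
So each factor has $|\langle v|0_r\rangle|<\sin(\theta/2)$ for at most one $r$. There are $m$ factors and $m+1$ values of $r$. By (6),
$$f\equiv\max_r|f_r|\ge\sin^m(\theta/2)\ge\epsilon.$$
Thus $\langle u|\rho_s|u\rangle\le(f+\epsilon)^2\le4f^2\equiv\beta$. Keeping only the maximizing $r$ in $\|b\|^2$ and using $\epsilon^2\le\frac12$, we get
$$\frac{\|b\|^2}\beta\ge\frac{\epsilon^2}{2q^2}\min_r|g_r|^2\ge\frac{\epsilon^2}{2q^2}\Big(\frac12|g_0|^2-\sum_{r=1}^m|g_r-g_0|^2\Big).$$
The right side is a quadratic form in $u$, and it defines $H$. The form in parentheses has trace
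$$\frac12-\sum_{r=1}^m(2-2\cos^mr\theta)\ge\frac12-m^4\theta^2=\frac14.$$
Hence $\mathrm{Tr}H\ge\epsilon^2/(8q^2)=8\gamma$. ∎

**Many blocks:** We use the Cartwright–Field inequality [17]. For a finite list of numbers in $[0,\beta]$, the geometric mean, arithmetic mean and variance satisfy
$$\mathrm{GM}\le\mathrm{AM}-\frac{\mathrm{Var}}{2\beta}.\tag{8}$$

*Proof of Theorem 3 ii).* Ignore the record of the host, and fix labels $a\ne a'$. Under an i.i.d. measurement the block records are independent given the label. The Bhattacharyya coefficient $\sum\sqrt{PP'}$ of the two record distributions $P,P'$ is therefore a product $\prod_j(1-\delta_j)$.

Block $j$ is entirely measured with probability $p^m$. Applying (8) to pairs of outcome probabilities gives
$$\delta_j\ge p^m\sum_uw_u\frac{\big[b(u)\cdot(s^j(a)-s^j(a'))\big]^2}{8\beta(u)},$$
where the block POVM $\{w_u|u\rangle\langle u|\}$ is the same for all $j$. For a uniformly random $j$, the vectors $s^j(a)$ and $s^j(a')$ are independent and uniform, so the numerator averages to $\|b(u)\|^2$. By Lemma 3,
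$$\sum_j\delta_j\ge\frac{Np^m}8\sum_uw_u\langle u|H|u\rangle=\frac{Np^m}8\,\mathrm{Tr}H\ge\Gamma.$$
The maximum likelihood guess is therefore wrong with probability at most $Ke^{-\Gamma}$. This tends to zero for $p>p_0$. ∎

### D. Adaptive measurements

An adaptive helper can correlate the blocks and try to hide the difference between particular labels. We show that no set of $t=144q^2$ labels can remain jointly plausible. We track the geometric mean of their likelihoods, in the spirit of the G-concurrence [18]. We bound it by a quadratic form in $u$, whose sum over outcomes is a trace and so does not depend on the strategy.

**Lemma 4.** *Let $p$ range over a compact subset of $(p_0,1)$. For all large $m$ there are Hermitian operators $\Omega_A$ such that*
$$\big(\mathrm{Tr}\sqrt{E_u}\big)^2\le\langle u|\Omega_A|u\rangle$$
*for every product unit vector $u$ on $A$, and $\mathbb E_A\mathrm{Tr}\,\Omega_A\le600\,m^2K$.*

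Theorem 3 iii) follows by substituting this into (2).

*Proof.* By Cauchy–Schwarz, the choice $\Omega_A=K\,\mathrm{Tr}_B\,\Xi\Xi^\dagger$ always satisfies the first inequality, and it has trace $K^2$. This proves the lemma when $K<t$, so assume $K\ge t$.

**Good blocks:** Let $T$ be a set of $t$ labels. Call block $j$ *good for $T$* if, for every $b\in\mathbb C^q$, the variance of $b\cdot s^j(a)$ over $a\in T$ is at least $\|b\|^2/4$. We claim that at least half of the blocks are good.

For a uniformly random $j$, regard the $s^j(a)$ with $a\in T$ as independent vectors in $\mathbb R^{2q}$. Each has mean zero, covariance $I/2$ and squared norm $q$. Their empirical mean $\bar s$ and second moment matrix $\Sigma$ obey
$$\mathbb E\|\bar s\|^2=\frac qt,\qquad\mathbb E\|\Sigma-I/2\|_2^2\le\frac{q^2}t,$$
where $\|\cdot\|_2$ is the Frobenius norm. By Markov's inequality, both $\|\bar s\|^2\le\frac18$ and $\|\Sigma-I/2\|_2\le\frac18$ hold except with probability at most $72q^2/t=\frac12$. In that case $\Sigma-\bar s\bar s^T\ge I/4$, which proves the claim.

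**Geometric means:** Fix $A$, and let $\rho^j_a$ be the marginal of $\rho_{s^j(a)}$ on $A_j$. Define
$$\sigma_a=\frac{I_{A_0}}{2^{|A_0|}}\otimes\bigotimes_j\rho^j_a,\qquad P_a(u)=\langle u|\sigma_a|u\rangle.$$
Let $Q_j=\frac1t\sum_{a\in T}\rho^j_a-\frac18H$ if block $j$ is good for $T$ and entirely measured. Otherwise let $Q_j=\frac1t\sum_{a\in T}\rho^j_a$. For every product unit vector $u_j$ on $A_j$,
$$0\le\prod_{a\in T}\langle u_j|\rho^j_a|u_j\rangle^{1/t}\le\langle u_j|Q_j|u_j\rangle.$$
In the first case this follows from (8) and Lemma 3. In the second it is the AM–GM inequality. Multiplying over blocks gives, for every product unit vector $u$ on $A$,
$$\prod_{a\in T}P_a(u)^{1/t}\le\langle u|Q_T|u\rangle,\qquad Q_T=\frac{I_{A_0}}{2^{|A_0|}}\otimes\bigotimes_jQ_j.\tag{9}$$
Each $\mathrm{Tr}\,Q_j$ is nonnegative, since it can be evaluated in a product basis. It is at most $1-\gamma$ in the first case and equals $1$ in the second. Hence
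$$\mathbb E_A\mathrm{Tr}\,Q_T\le(1-\gamma p^m)^{N/2}\le e^{-\Gamma/2}.\tag{10}$$

**Including the host:** Suppose that $|A_0|\le(1-\frac1m)n_0$. Apply Lemma 2 b) to the host factor of $u$ in (7). Since the vectors $|a,r_1,\dots,r_N\rangle$ are orthonormal, this gives
$$E_u\le2\sum_aP_a(u)\,|a\rangle\langle a|.$$
Let $T^*$ consist of $t$ labels with the largest $P_a(u)$. For every other label, $P_a(u)$ is at most the geometric mean over $T^*$. By monotonicity of $\mathrm{Tr}\sqrt{\,\cdot\,}$ and (9),
$$\mathrm{Tr}\sqrt{E_u}\le\sqrt2\sum_a\sqrt{P_a(u)}\le\sqrt{2t\sum_aP_a(u)}+K\sqrt{2\langle u|Q_{T^*}|u\rangle}.$$
Every $\langle u|Q_T|u\rangle$ is nonnegative, so we may take
$$\Omega_A=4t\sum_a\sigma_a+4K^2\sum_{|T|=t}Q_T.$$
For the remaining sets $A$, use the operator of trace $K^2$ above. Equation (10) and Hoeffding's inequality give, for large $m$,
$$\mathbb E_A\mathrm{Tr}\,\Omega_A\le4tK+4K^{t+2}e^{-\Gamma/2}+K^2e^{-2n_0(1-p-1/m)^2}.$$
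Here $K\le2^m$, $t=O(m^2)$, $n_0\ge m^2$, and $\Gamma$ grows exponentially in $m$. The last two terms therefore tend to zero. Since $4t=576(m+1)^2$, the lemma follows. ∎

**Joint measurements:** Separability is essential here. Fix $p\in(0,1)$ with $p\ne\frac12$, and let $C_0$ be the smaller of the measured and unmeasured parts of the host. With probability tending to one, $|C_0|$ is proportional to $n_0$ and Lemma 2 a) applies to it. The state of $C_0$ together with any system outside the host is then at most $2^{1-|C_0|}I$. Hence $\mathrm{Tr}\rho_{RA}^2=\mathrm{Tr}\rho_B^2\le2^{1-|C_0|}$. For a Haar random basis of the whole of $A$, the second moment formula in [1, Sec. V B] gives
$$\mathbb E\sum_u\Big\|\langle u|\rho_{RA}|u\rangle-\frac{I_R}{2^{|A|}K}\Big\|_1\le\sqrt{K\,\mathrm{Tr}\rho_B^2}\to0,$$
and thus $F\to1$. So at these rates a joint measurement of the affected qubits preserves the information in $\mathcal C_{m,m}$, although above $p_0$ every separable one destroys it.

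## IV. Topological codes and good LDPC codes

The codes of Section III are very long, and we have not shown that they have a nontrivial exact distance. In this section we use one fixed member of the family as an inner code. This gives an exact distance and bounded-weight checks, at the price of an arbitrarily small gap.

**Theorem 4.** *Let $p_0\in(0,\frac12]$ and $0<\delta<p_0/3$. There are code sequences of each of the following kinds with $p_e^{th}\ge p_0-\delta$.*

*i) A translation-invariant 2D commuting-projector code, with $k=2$ and distance $\Omega(\sqrt n)$, such that $p_m^{th}\le p_0+\delta$ for every distribution $\mu$ of bases.*

*ii) A commuting-projector LDPC code of constant rate and linear distance such that $p_{sep}^{th}\le p_0+\delta$. For $p\in[p_0+\delta,1-\delta]$, every separable measurement has $F\le2^{-\Omega(n)}$.*

*iii) A translation-invariant 2D stabilizer code, with $k=2$ and distance $\Omega(\sqrt n)$, such that $p_m^{th}\le(p_0+\delta)/\kappa<1$ for all Pauli frequencies.*

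*The check weights and implied constants depend on $p_0$ and $\delta$. The codes in i) and iii) are the toric code with each qubit encoded in a constant number of qubits.*

Lee and Yoshida asked whether every 2D topological code reaches $p_m^{th}=1$ for some Pauli frequencies [1, Sec. VI]. Statement iii) gives a negative answer, even for stabilizer codes with nearly optimal erasure threshold. By Theorem 2, its upper bound is optimal as $\delta\to0$.

*Proof.* We use two known facts.

- For CSS LDPC codes whose distance is at least a power of their length, including the toric code, there is a constant $\eta_0>0$ with the following property [19]. If each qubit is faulty independently with probability at most $\eta_0$, then, with probability tending to one, minimum-weight decoding of $X$ and $Z$ errors corrects every error supported on the faulty qubits.
- There are CSS LDPC codes of rate at least $\frac34$ and linear distance [20].

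Concatenation with a fixed inner code does not reduce the distance. The inner code projectors and the encoded outer checks commute and have bounded weight.

**Statement i):** Encode each toric code qubit in $\mathcal C_{m,1}$, with $m$ large and fixed. By Theorem 3 i), erasure at rate $p_0-\delta$ followed by inner decoding produces independent faults with probability at most $\eta_0$. So $p_e^{th}\ge p_0-\delta$.

At measurement rate $p_0+\delta$, the test in Theorem 3 ii) errs with probability at most $\eta_0$ for every $\mu$. This test ignores the host, so by (7) its POVM on the inner logical qubit is diagonal. It is therefore a $Z$ measurement followed by classical noise, independently for each toric code qubit. Minimum-weight decoding of these readings reveals both logical $\bar Z$ values with probability tending to one. Lemma 1 gives $F\le\frac14+o(1)$.

**Statement ii):** Take $m$ copies of a good outer code of length $n'$ and rate at least $\frac34$, with joint encoder $\Xi_{out}$. For each position $i$, encode the $m$ qubits at that position in $\mathcal C_{m,m}$. For large fixed $m$, the erasure bound follows as before.

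A separable outcome has the form $u=\bigotimes_iu^{(i)}$, and its logical operator is $E_u=\Xi_{out}^\dagger\big(\bigotimes_iE_{u^{(i)}}\big)\Xi_{out}$. Eigenvalue interlacing and Lemma 4 give
$$\big(\mathrm{Tr}\sqrt{E_u}\big)^2\le\prod_i\big(\mathrm{Tr}\sqrt{E_{u^{(i)}}}\big)^2\le\Big\langle u\Big|\bigotimes_i\Omega_{A^{(i)}}\Big|u\Big\rangle.$$
The affected sets $A^{(i)}$ are independent, and the logical dimension is at least $2^{3mn'/4}$. By (2),
$$F\le\frac{(600\,m^2\,2^m)^{n'}}{2^{3mn'/2}}=\big(600\,m^2\,2^{-m/2}\big)^{n'}.$$
This is exponentially small in $n$ for large fixed $m$.

**Statement iii):** Use the rotated Shor code of Theorem 2 as the inner code of the toric code. For large fixed $m$, it fails under erasure at rate $p_0-\delta$ with probability at most $\eta_0$. By (5), measurement at rate $(p_0+\delta)/\kappa$ reveals its $\bar Z$ except with probability $\eta_0$, uniformly in the frequencies. The argument for statement i) now applies. ∎

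## V. Outlook

A measurement threshold above the erasure threshold is not a consequence of error correction alone. Under uniformly random Pauli measurements, stabilizer structure guarantees a factor of $\frac32$ and nondegeneracy a factor of $2$. Neither topological order nor constant rate with linear distance guarantees any fixed factor above $1$. We close with three questions that our proofs do not settle.

**Adaptive measurements in two dimensions:** Our exact equality for adaptive strategies uses a growing number of logical qubits, and Theorem 4 i) covers only i.i.d. bases. Can a 2D topological code have a positive erasure threshold with $p_{sep}^{th}/p_e^{th}$ arbitrarily close to $1$?

**Non-Pauli bases:** Theorem 2 uses the fact that Pauli measurements preserve stabilizer structure. We have not determined the optimal constant for degenerate stabilizer codes under Haar random bases.

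**Small checks:** The check weights in Theorem 4 diverge as $\delta\to0$, and we have not tried to optimize them. It would be interesting to know whether a bound on the check weight forces a gap, and how fast that gap can shrink as the weight grows.

## Appendix A: Proof of Lemma 2

We use a standard estimate for Gaussian matrices [21]. For each $\zeta\in(0,1)$ there is a $c>0$ with the following property. If $d'\le cd$, a $d\times d'$ matrix of independent centered complex Gaussians of variance $1/d$ has all singular values in $[1-\zeta,1+\zeta]$, except with probability at most $2e^{-cd}$.

Take $\zeta=1/(10m)$. Let $\tilde V$ be a $2^{n_0}\times D$ Gaussian matrix with entries of variance $2^{-n_0}$, and put $d=2^{n_0-|A_0|}$.

- For $A_0$ as in a), the matrix $M$ built from $\tilde V$ is Gaussian with variance $1/d$ and has $d'=D2^{|A_0|}$ columns.
- For $A_0$ as in b) and a fixed unit vector $u$, the matrix $2^{|A_0|/2}\langle u|\tilde V$ is Gaussian with variance $1/d$ and has $d'=D$ columns.

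In both cases $d\ge2^{n_0/m}$ and $d'/d\le D2^{-n_0/m}$, so the estimate applies for large $n_0$.

There are at most $2^{n_0}$ sets $A_0$. For each of them, discretizing every factor gives a $2^{-n_0}$-net of the product unit vectors, of size $2^{O(n_0^2)}$. The total failure probability is at most $2^{O(n_0^2)}\exp(-c\,2^{n_0/m})$, which is less than one for large $n_0$. Fix a $\tilde V$ for which all the estimates hold.

The case $A_0=\emptyset$ shows that $\tilde V$ itself has singular values in $[1-\zeta,1+\zeta]$. Approximating an arbitrary product unit vector $u$ by a net point therefore gives
$$2^{|A_0|/2}\,\|\langle u|\tilde V\|\le(1+\zeta)(1+2^{-n_0/2}).$$

Let $V=\tilde V(\tilde V^\dagger\tilde V)^{-1/2}$, which is an isometry. The singular values of its matrix $M$ lie between $\frac{1-\zeta}{1+\zeta}$ and $\frac{1+\zeta}{1-\zeta}$, which proves a). Also,
$$2^{|A_0|}\,\|\langle u|V\|^2\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2(1+2^{-n_0/2})^2\le2,$$
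which proves b). ∎
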